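\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE\bfseries An augmented Lagrangian method with optimal convergence order $1+\sqrt2$ under a local error bound\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
We study nonlinear programs with equality constraints and bounds. Cristofari, Di Pillo, Liuzzi and Lucidi added active-set Newton steps to ALGENCAN and obtained a quadratic rate under linear independence of the active constraints and strong second-order sufficiency. We replace their step by a predictor-corrector step. Asymptotically, it needs the same number of derivative evaluations and factorizations, and one more value of the constraints. The global convergence properties are preserved. If one limit point is a KKT pair satisfying a local error bound, then the whole sequence converges to it. The rate is quadratic for Lipschitz second derivatives, and the R-order is at least $1+\sqrt2$ for Lipschitz third derivatives. No constraint qualification, strict complementarity, second-order condition or isolatedness is assumed. We also prove that no deterministic method alternating between first derivatives and the Hessian of the Lagrangian has a larger order uniformly in the dimension, even on nondegenerate analytic problems.

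\bigskip
\noindent\textbf{Keywords.} Constrained optimization. Augmented Lagrangian methods. Error bounds. Order of convergence. Lower bounds.

\bigskip
\noindent\textbf{MSC subject classifications.} 90C30. 65K05. 90C60.

\section{Introduction}\label{sec:intro}

This paper deals with the nonlinear program
\begin{equation}\label{P}
\begin{array}{ll}
\min & f(x)\\ & h(x)=0\\ & \ell\le x\le u,
\end{array}
\end{equation}
where $\ell,u\in\R^n$ satisfy $\ell_i<u_i$ for every $i$, and $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ have locally Lipschitz second derivatives.

A standard solver for~\eqref{P} is the safeguarded augmented Lagrangian method ALGENCAN~\cite{ABMS}. Cristofari, Di Pillo, Liuzzi and Lucidi~\cite{CDLL} combined it with an active-set Newton step. Their method, P-D ALM, retains the global properties of ALGENCAN. Its local analysis~\cite[Theorem~2]{CDLL} gives a quadratic rate under three hypotheses: the primal-dual sequence converges, the limit multiplier lies in the safeguarding box, and the limit satisfies the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). Near the limit, an iteration uses one evaluation of $(\nabla f,\nabla h)$, one Hessian of the Lagrangian and one factorization.

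Fast local convergence is known under weaker hypotheses. Stabilized sequential quadratic programming needs only the usual second-order sufficient condition (SOSC)~\cite{FS,Wright} or, for equality constraints, a noncritical multiplier~\cite{IS}. It was coupled with the augmented Lagrangian method in~\cite{ISU}. The LP-Newton and constrained Levenberg--Marquardt methods also allow nonisolated primal solutions, under error bounds for the smooth pieces of the KKT system~\cite{FFH,FHIS}. The order obtained in these works is at most two.

Higher orders have been reached with more residual evaluations~\cite{Fan} or with higher derivatives~\cite{RV}. At a regular zero of a smooth system, the method of King and Werner~\cite{King,Werner} has order $1+\sqrt2$ with one residual and one Jacobian, and the Newton--Jarratt composition~\cite{CHMT} has order six with two of each. In a KKT system, however, $\nabla h$ occurs both in the residual and in its Jacobian, so these two methods need more than one evaluation of $\nabla h$ per Hessian. Their analysis also excludes singular and nonsmooth systems.

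We prove two results. The first (Theorem~\ref{th:rate}) strengthens the conclusion of~\cite[Theorem~2]{CDLL} for a modified method, and replaces its three hypotheses by a local error bound at one limit point. Under this assumption the whole sequence converges quadratically. If the third derivatives are locally Lipschitz, the errors satisfy
\[
e_{k+1}\le C\,e_k^2\,e_{k-1},
\]
which gives R-order at least $1+\sqrt2$. Eventually, every iteration uses as many derivative evaluations and factorizations as one of P-D ALM, with one more value of $h$ and one more solve with the stored factors. The second result (Theorem~\ref{th:lower}) shows that $1+\sqrt2$ is the largest dimension-independent order obtainable from this sequence of evaluations.

Several ingredients are borrowed. The Hessian is evaluated at a midpoint, as in~\cite{King,Werner}. The regularization and its analysis through singular values follow~\cite{FY}, and the active-set threshold follows~\cite{FFK}. The extra value of $h$ is the one used in second-order corrections~\cite{NW}. Failed local steps are discarded, as in~\cite{BM}. The lower bound uses the classical device of perturbing the problem orthogonally to all past queries~\cite{NY,ASS}; for order bounds concerning systems of equations, see~\cite{Woz,Castro}. To our knowledge, what is new is the proof of an order above two from the KKT error bound alone, and the matching lower bound.

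Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:dir} defines the steps. Section~\ref{sec:alg} states the algorithm and its global properties, and Section~\ref{sec:rate} establishes its rate. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} contains closing comments.

\section{Notation and Preliminary Results}\label{sec:prelim}

We use the Euclidean norm and the matrix norm it induces, and write ${\cal P}_X$ for the projection onto a box $X$. The R-order of a sequence $e_k\to0$ is $\liminf_k|\log e_k|^{1/k}$. Let
\[
L(x,\mu):=f(x)+\mu^Th(x),\qquad z:=(x,\mu),\qquad B:=[\ell,u]\times\R^p,
\]
and define
\[
F(z):=\begin{pmatrix}\nabla_xL(x,\mu)\\ h(x)\end{pmatrix},\qquad
\Phi(z,v):=z-{\cal P}_B(z-v),\qquad r(z):=\|\Phi(z,F(z))\|.
\]
The set $Z$ of KKT pairs of~\eqref{P} is the zero set of $r$. For $i\le n$, the entry $\Phi_i(z,v)$ is the median of $x_i-\ell_i$, $v_i$ and $x_i-u_i$. For $i>n$, it equals $v_i$. Thus $\Phi$ is Lipschitz with constant one.

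\begin{definition}
The \emph{error bound} holds at $z^*\in Z$ if there is $\kappa>0$ such that $\dist(z,Z)\le\kappa\,r(z)$ for all $z\in B$ near $z^*$.
\end{definition}

For $z\in B$, $r(z)$ is the usual natural residual of the KKT system, with the positive and negative parts of $\nabla_xL(z)$ as multipliers of the bounds. Hence the error bound holds under SOSC, and more generally at every noncritical multiplier, without constraint qualifications~\cite[Proposition~1.43]{ISbook}. It is weaker than these conditions. For example, consider
\begin{equation}\label{example}
f(x)=\tfrac12(x_1-x_2^2)^2,\qquad h(x)=(x_3,x_3^2),\qquad x\in[0,1]\times[-1,1]^2.
\end{equation}
Near $z^*=0$, the residual dominates $|x_1-x_2^2|$, $|x_3|$ and $|\mu_1+2\mu_2x_3|$, so the error bound holds. Yet LICQ, SOSC and strict complementarity all fail, and neither $x^*$ nor $\mu^*$ is isolated.

Up to Section~\ref{sec:rate}, $C$ is a positive constant that may change from line to line. Both $C$ and the meaning of ``small'' depend only on the problem and on the KKT pair $z^*$ under consideration.

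\subsection{The Augmented Lagrangian Method}

Let $L_a(x,\mu;\epsilon):=L(x,\mu)+\|h(x)\|^2/\epsilon$. Fix $\eta,\theta\in(0,1)$, positive tolerances $\tau_j\to0$ and a bounded box $Y\subset\R^p$. Given $x^j\in[\ell,u]$, $\bar\mu^j\in Y$ and $\epsilon_j>0$, an \emph{outer iteration} of the method in~\cite{ABMS} finds $x^{j+1}\in[\ell,u]$ with
\begin{equation}\label{sub}
\|x^{j+1}-{\cal P}_{[\ell,u]}(x^{j+1}-\nabla_xL_a(x^{j+1},\bar\mu^j;\epsilon_j))\|_\infty\le\tau_j .
\end{equation}
It then sets $\mu^{j+1}=\bar\mu^j+2h(x^{j+1})/\epsilon_j$ and $\bar\mu^{j+1}={\cal P}_Y(\mu^{j+1})$. Finally, $\epsilon_{j+1}=\epsilon_j$ if $\|h(x^{j+1})\|_\infty\le\eta\|h(x^j)\|_\infty$, and $\epsilon_{j+1}=\theta\epsilon_j$ otherwise. The gradient in~\eqref{sub} equals $\nabla_xL(x^{j+1},\mu^{j+1})$.

We will use the following known result; see~\cite[Theorems~4.1 and~4.2]{ABMS} and~\cite[Section~4]{CDLL}.

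\begin{proposition}\label{prop:alm}
Every limit point of an infinite sequence $\{x^j\}$ generated in this way is a KKT point of $\min_{\ell\le x\le u}\|h(x)\|^2$. If it is feasible and satisfies the constant positive linear dependence condition (in particular, LICQ), then it is a KKT point of~\eqref{P}.
\end{proposition}

\section{Direction Computation}\label{sec:dir}

We first select a smooth system of equations and then define the steps used to solve it.

\subsection{Active-Set Estimate}

For $z\in B$, let
\begin{gather*}
{\cal L}(z):=\{i\le n\colon x_i-\ell_i\le\sqrt{r(z)}\},\qquad
{\cal U}(z):=\{i\le n\colon u_i-x_i\le\sqrt{r(z)}\},\\
{\cal N}(z):=\{i\le n+p\colon |F_i(z)|\le\sqrt{r(z)}\}.
\end{gather*}
Unlike the sets in~\cite{CDLL}, these may overlap: a bound with zero multiplier contributes two equations. For $w,v\in\R^{n+p}$, put
\[
R_z(w,v):=\bigl((w_i-\ell_i)_{i\in{\cal L}(z)},\ (w_i-u_i)_{i\in{\cal U}(z)},\ v_{{\cal N}(z)}\bigr).
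\]
Given $z^*\in Z$, we write $E(w):=R_{z^*}(w,F(w))$. Then $E(z^*)=0$. The system $E=0$ need not satisfy an error bound, even when $r$ does. In~\eqref{example}, for instance, it forces $x_2=0$, but $E$ is of order $x_2^2$ along the $x_2$-axis.

\begin{proposition}\label{prop:ident}
Let $z^*\in Z$.
\begin{itemize}
\item[(a)] If $z\in B$, $\|z-z^*\|\le2r(z)^{0.9}$ and $r(z)$ is small, then $R_z=R_{z^*}$.
\item[(b)] For $w$ near $z^*$ and every $v$, we have $r(w)\le\|E(w)\|$ and $\dist(w,B)\le\|R_{z^*}(w,v)\|$.
\end{itemize}
\end{proposition}

{\it Proof} Consider the functions $x_i-\ell_i$, $x_i-u_i$ and $F_i$. In (a), those vanishing at $z^*$ have modulus at most $Cr(z)^{0.9}\le\sqrt{r(z)}$ at $z$. The others stay away from zero. So the index sets at $z$ and $z^*$ agree.

In (b), $\Phi_i(w,F(w))$ is the value at $w$ of one of these functions with index $i$, and it tends to zero as $w\to z^*$. It is therefore an entry of $E(w)$. Finally, $w$ can violate only bounds that are active at $z^*$. \qed

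\subsection{Step Computation}

Let $z_k=(x_k,\mu_k)\in B$ satisfy $0<r_k:=r(z_k)<1$, and set
\[
R_k:=R_{z_k},\qquad \lambda_k:=\|R_k(z_k,F(z_k))\|.
\]
Each entry of $\Phi(z_k,F(z_k))$ has modulus at most $\sqrt{r_k}$, so it occurs in $R_k(z_k,F(z_k))$. Hence $\lambda_k\ge r_k$. Given an approximation $J_k$ of the Jacobian $F'(z_k)$, let $A_k$ be the matrix of the map $d\mapsto(d_{{\cal L}(z_k)},d_{{\cal U}(z_k)},(J_kd)_{{\cal N}(z_k)})$. Define the projected Levenberg--Marquardt step
\[
S_k(w,v):={\cal P}_B\bigl(w-M_kR_k(w,v)\bigr),\qquad M_k:=(A_k^TA_k+\lambda_kI)^{-1}A_k^T .
\]
With $\sigma$ ranging over the singular values of $A_k$, we have
\begin{equation}\label{normM}
\|M_k\|=\max_\sigma\frac{\sigma}{\sigma^2+\lambda_k}\le\lambda_k^{-1/2}\le r_k^{-1/2}.
\end{equation}

Iteration $k$ begins with a \emph{predictor}, which reuses the previous factorization:
\begin{equation}\label{pred}
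\hat z_k=(\hat x_k,\hat\mu_k):=S_{k-1}(z_k,F(z_k)).
\end{equation}
We then evaluate $h(\hat x_k)$ and $W_k:=\nabla^2_{xx}L\bigl(\frac12(x_k+\hat x_k),\hat\mu_k\bigr)$, and set
\begin{equation}\label{model}
J_k:=\begin{pmatrix}W_k&\nabla h(x_k)\\ \nabla h(x_k)^T&0\end{pmatrix},\qquad
v_k:=\begin{pmatrix}\nabla_xL(x_k,\hat\mu_k)+W_k(\hat x_k-x_k)\\ h(\hat x_k)\end{pmatrix}.
\end{equation}
The \emph{corrector} is
\begin{equation}\label{corr}
\tilde z_k:=S_k(\hat z_k,v_k).
\end{equation}
First derivatives are needed only at $x_k$. With $s_k:=\hat x_k-x_k$, the error in $v_k$ is that of the midpoint rule:
\[
\xi_k:=\|v_k-F(\hat z_k)\|=\Bigl\|\int_0^1\bigl(\nabla^2_{xx}L(x_k+ts_k,\hat\mu_k)-W_k\bigr)s_k\,dt\Bigr\|.
\]
Thus, for $z_k$ and $\hat z_k$ near $z^*$,
\begin{equation}\label{mid}
\xi_k\le C\|s_k\|^2,\qquad \|J_k-F'(z_k)\|\le C\|\hat z_k-z_k\|.
\end{equation}
Since $\int_0^1(t-\frac12)\,dt=0$, we have $\xi_k=o(\|s_k\|^2)$ if $f,h\in C^3$, and $\xi_k\le C\|s_k\|^3$ if their third derivatives are locally Lipschitz.

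The next estimates apply to both the predictor and the corrector.

\begin{lemma}\label{lem:step}
Let $z^*\in Z$, $R_j=R_{z^*}$ and $w\in B$. Suppose that $\|J_j-F'(z^*)\|\le\delta$ and $\|w-z^*\|\le\delta$, with $\delta$ small. Given $v$, put
\[
\xi=\|v-F(w)\|,\quad c=R_j(w,v),\quad d=-M_jc,\quad \zeta=\|A_jd+c\|,\quad w^+=S_j(w,v).
\]
Then
\begin{align}
\|w^+-w\|\le\|d\|&\le\|w-z^*\|+\|M_j\|\bigl(\xi+C\delta\|w-z^*\|\bigr),\label{sa}\\
\zeta&\le\xi+\bigl(C\delta+\lambda_j\|M_j\|\bigr)\|w-z^*\|.\label{sb}
\end{align}
If $\|d\|$ is also small, then
\begin{equation}\label{sc}
\|w^+-w-d\|\le\zeta,\qquad \|E(w^+)\|\le C\bigl(\zeta+\xi+(\delta+\|d\|)\|d\|\bigr).
\end{equation}
\end{lemma}

{\it Proof} For every small $d'$, we have $A_jd'+c=R_{z^*}(w+d',v+J_jd')$. Taylor's formula gives
\begin{equation}\label{taylor}
\|A_jd'+c-E(w+d')\|\le\xi+C(\delta+\|d'\|)\|d'\|.
\end{equation}
Let $d^*=z^*-w$ and $c^*=A_jd^*+c$. By~\eqref{taylor}, $\|c^*\|\le\xi+C\delta\|d^*\|$. Since $(I-A_jM_j)A_j=\lambda_jM_j^T$,
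\[
d=M_jA_jd^*-M_jc^*,\qquad A_jd+c=(I-A_jM_j)c^*-\lambda_jM_j^Td^* .
\]
The matrices $M_jA_j$ and $I-A_jM_j$ have norm at most one, and ${\cal P}_B$ is nonexpansive. This proves~\eqref{sa} and~\eqref{sb}. The first bound in~\eqref{sc} follows from Proposition~\ref{prop:ident}(b). The second follows from the first, from~\eqref{taylor} with $d'=d$, and from the Lipschitz continuity of $E$. \qed

\medskip
Until the index sets settle, $\tilde z_k$ may be a poor point, so we also need a \emph{safeguard step}. The zero set of $\Phi$ is the union of $3^n$ boxes $Q$. Each is obtained by requiring $v_i=0$ for $i>n$ and choosing, for every $i\le n$, one of
\[
\{w_i=\ell_i,\ v_i\ge0\},\qquad\{w_i=u_i,\ v_i\le0\},\qquad\{\ell_i\le w_i\le u_i,\ v_i=0\}.
\]
Let $\check z_k$ be a point $w$ attaining
\begin{equation}\label{safe}
\min_Q\ \min_{w\in B}\ \dist\bigl((w,F(z_k)+F'(z_k)(w-z_k)),Q\bigr)^2+r_k^2\|w-z_k\|^2 .
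\end{equation}
Each inner problem is a convex quadratic program. The enumeration is expensive in general. We will see that it is used only finitely often under the error bound, and is unnecessary under LICQ and SSOSC.

\begin{proposition}\label{prop:safe}
If the error bound holds at $z^*\in Z$ and $z_k$ is near $z^*$, then $\|\check z_k-z_k\|\le Cr_k$ and $r(\check z_k)\le Cr_k^2$.
\end{proposition}

{\it Proof} Take $w\in Z$ with $\|w-z_k\|\le\kappa r_k$ and a box $Q$ containing $(w,F(w))$. By Taylor's formula, the value of~\eqref{safe} is at most $Cr_k^4$. Hence $\|\check z_k-z_k\|\le Cr_k$, and the distance in~\eqref{safe} at the minimizer is at most $Cr_k^2$. Taylor's formula and the Lipschitz continuity of $\Phi$ give the second claim. \qed

\section{The Algorithm}\label{sec:alg}

After each outer iteration, the method tries a \emph{local phase}, starting from the unprojected multiplier. The acceptance tests are
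\begin{align}
\|\hat z_k-z_k\|+\|\tilde z_k-\hat z_k\|\le r_k^{0.9}\quad&\text{and}\quad r(\tilde z_k)\le r_k^{1.25},\label{T1}\\
\|\check z_k-z_k\|\le r_k^{0.95}\quad&\text{and}\quad r(\check z_k)\le r_k^{1.25}.\label{T2}
\end{align}
They involve no problem-dependent constants.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\centerline{\bf Predictor-Corrector Augmented Lagrangian Method (P-C ALM)}
\medskip
{\bf Given} $\eta,\theta,\{\tau_j\},Y$ as above, $x^0\in[\ell,u]$, $\bar\mu^0\in Y$ and $\epsilon_0>0$\\[2pt]
{\bf For} $j=0,1,\dots$\\
\hspace*{5mm}{\bf Compute} $x^{j+1},\mu^{j+1},\bar\mu^{j+1},\epsilon_{j+1}$ by an outer iteration\\
\hspace*{5mm}{\bf Set} $z_{-1}=z_0=(x^{j+1},\mu^{j+1})$ and $J_{-1}=F'(z_0)$\\
\hspace*{5mm}{\bf If} $r_0\le1/2$, then {\bf for} $k=0,1,\dots$ (local phase)\\
\hspace*{10mm}{\bf If} $r_k=0$, then stop\\
\hspace*{10mm}{\bf Compute} $\hat z_k$, $J_k$ and $\tilde z_k$ by~\eqref{pred}--\eqref{corr}\\
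\hspace*{10mm}{\bf If}~\eqref{T1} holds, then set $z_{k+1}=\tilde z_k$\\
\hspace*{10mm}{\bf Else}, reset $J_k=F'(z_k)$ and compute $\check z_k$ by~\eqref{safe}\\
\hspace*{15mm}{\bf If}~\eqref{T2} holds, then set $z_{k+1}=\check z_k$, else abandon the local phase\\
{\bf End for}
\end{minipage}}
\end{center}

A finite stop yields a KKT pair, so we assume from now on that none occurs. By the \emph{generated pairs} we mean all the points $z_k$, $k\ge0$, for all $j$, in the order in which they are produced.

\begin{proposition}\label{prop:phase}
\begin{itemize}
\item[(a)] An infinite local phase converges to some $z^*\in Z$, and $\|z_k-z^*\|\le2r_k^{0.9}$ for large $k$.
\item[(b)] If the error bound holds at $z^*\in Z$ and a generated pair is close enough to $z^*$, then that pair belongs to an infinite local phase.
\end{itemize}
\end{proposition}

{\it Proof} Every accepted step satisfies $\|z_{i+1}-z_i\|\le r_i^{0.9}$ and $r_{i+1}\le r_i^{1.25}$. Once $r_k$ is small, $r_i^{0.9}$ is at least halved at each later step. So all later iterates lie within $2r_k^{0.9}$ of $z_k$. In an infinite phase $r_k\to0$, because $r_0\le1/2$. This proves (a).

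By Proposition~\ref{prop:safe}, test~\eqref{T2} holds whenever the current iterate lies in some neighborhood $\Omega$ of $z^*$. If $z_k$ is close enough to $z^*$, the closed ball of radius $2r_k^{0.9}$ about $z_k$ lies in $\Omega$. By induction, the phase is never abandoned. \qed

\begin{theorem}\label{th:global}
For P-C ALM, exactly one of the following holds.
\begin{itemize}
\item[(i)] There are finitely many outer iterations, and the last local phase converges to a KKT pair.
\item[(ii)] There are infinitely many outer iterations, and the conclusions of Proposition~\ref{prop:alm} hold. No limit point of the generated pairs is a KKT pair satisfying the error bound, and no limit point of $\{x^j\}$ is a KKT point satisfying LICQ and SOSC.
\end{itemize}
\end{theorem}

{\it Proof} The local phases do not affect the outer iterations. So everything but the last claim follows from Propositions~\ref{prop:alm} and~\ref{prop:phase}.

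Suppose that a subsequence of $\{x^j\}$ tends to a KKT point $x^*$ satisfying LICQ and SOSC, with multiplier $\mu^*$. Along it, \eqref{sub} gives $\nabla_{x_i}L(x^j,\mu^j)\to0$ whenever $\ell_i<x_i^*<u_i$. By LICQ, the corresponding rows of $\nabla h(x^*)$ have rank $p$. Hence $\mu^j\to\mu^*$ along the subsequence. Since SOSC implies the error bound at $(x^*,\mu^*)$, this contradicts the preceding claim. \qed

\section{Convergence Rate Analysis}\label{sec:rate}

Given $z^*\in Z$, write $e_k:=\|z_k-z^*\|$. We first give a condition under which the predictor-corrector step is accepted.

\begin{proposition}\label{prop:accept}
Let $z^*\in Z$. Suppose that, at iteration $k$ of a local phase, $r_{k-1}$ is small and $e_j\le2r_j^{0.9}$ for $j=k-1,k$. Then, for these $j$,
\begin{equation}\label{lam}
R_j=R_{z^*},\qquad r_j\le\lambda_j=\|E(z_j)\|\le Ce_j .
\end{equation}
For both the predictor ($j=k-1$) and the corrector ($j=k$), the quantities in Lemma~\ref{lem:step} satisfy
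\begin{equation}\label{crude}
\|d\|\le4e_k,\qquad \zeta\le4\sqrt{\lambda_j}\,e_k .
\end{equation}
If also $e_k\le2r_k^{0.95}$, then~\eqref{T1} holds.
\end{proposition}

{\it Proof} Since $r_k\le r_{k-1}$, Proposition~\ref{prop:ident}(a) gives~\eqref{lam}.

Either $J_{k-1}=F'(z_{k-1})$, or iteration $k-1$ passed~\eqref{T1}. In both cases, by~\eqref{mid}, Lemma~\ref{lem:step} applies to the predictor with $\xi=0$ and $\delta=Cr_{k-1}^{0.9}$. The ratio $\delta/\sqrt{\lambda_{k-1}}\le Cr_{k-1}^{0.4}$ is small. So~\eqref{normM}, \eqref{sa} and~\eqref{sb} give $\|d\|\le2e_k$ and $\zeta\le2\sqrt{\lambda_{k-1}}\,e_k$.

It follows that $\|\hat z_k-z^*\|\le3e_k$. By~\eqref{mid}, the lemma applies to the corrector with $\delta=Ce_k$ and $\xi\le Ce_k^2$. Since $e_k/\sqrt{\lambda_k}\le2r_k^{0.4}$ is small, we obtain~\eqref{crude}. Then Proposition~\ref{prop:ident}(b), \eqref{sc} and~\eqref{lam} yield
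\[
r(\tilde z_k)\le\|E(\tilde z_k)\|\le Ce_k^{3/2}\le Cr_k^{1.35}\le r_k^{1.25}.
\]
The two steps have total length at most $8e_k$, which is at most $r_k^{0.9}$ if $e_k\le2r_k^{0.95}$. \qed

\medskip
We now prove the main result. The difficulty is the absence of an error bound for $E$. The proof shows that such a bound nevertheless holds along the iterates, because the steps are almost orthogonal to the kernel of $E'(z^*)$.

\begin{theorem}\label{th:rate}
Suppose that the pairs generated by P-C ALM have a limit point $z^*\in Z$ at which the error bound holds. More generally, suppose that case (i) of Theorem~\ref{th:global} occurs, with limit $z^*$. Then there are finitely many outer iterations and finitely many safeguard steps, and the whole sequence converges to $z^*$. For all large $k$ in the last local phase:
\begin{itemize}
\item[(a)] ${\cal L}(z_k)$ and ${\cal U}(z_k)$ are the sets of bounds active at $x^*$, and the iteration uses one evaluation of $(\nabla f,\nabla h)$, one Hessian of the Lagrangian, two values of $h$ and one factorization;
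\item[(b)] $e_{k+1}\le Ce_k^2$, and $e_{k+1}=o(e_k^2)$ if $f,h\in C^3$;
\item[(c)] if $f$ and $h$ have locally Lipschitz third derivatives, then
\[
e_{k+1}\le C\,e_k^2\,e_{k-1},
\]
and $e_k\le C\exp(-c(1+\sqrt2)^k)$ for some $c>0$.
\end{itemize}
\end{theorem}

{\it Proof} By Theorem~\ref{th:global}, the first hypothesis implies the second. By Proposition~\ref{prop:phase}(a), Proposition~\ref{prop:accept} applies for all large $k$, which are the only indices considered below. Moreover,
\begin{equation}\label{super}
e_{k+1}\le2r_{k+1}^{0.9}\le2r_k^{1.125}=o(e_k).
\end{equation}

\emph{Acceptance.} If~\eqref{T1} failed at iteration $k$, then~\eqref{T2} would hold, and $e_k\le r_k^{0.95}+e_{k+1}\le2r_k^{0.95}$. Proposition~\ref{prop:accept} would then give~\eqref{T1}, a contradiction. So $z_{k+1}=\tilde z_k$. The evaluations needed for $r(\tilde z_k)$ and the factorization defining $M_k$ are reused at iteration $k+1$. Together with~\eqref{lam}, this proves (a).

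\emph{An error bound along the iterates.} Let $A:=E'(z^*)$. By~\eqref{mid} and~\eqref{crude},
\begin{equation}\label{AA}
\|A_k-A\|\le\|J_k-F'(z^*)\|\le Ce_k .
\end{equation}
Let $\Pi$ be the orthogonal projector onto $\ker A$, so that $\Pi A^T=0$. Each of the two directions of iteration $k$ solves the normal equations $\lambda_jd=-A_j^T(A_jd+c)$, where $j\in\{k-1,k\}$. Hence, by~\eqref{crude},
\[
\|\Pi d\|\le\frac{\|A_j-A\|\,\zeta}{\lambda_j}\le\frac{Ce_je_k}{\sqrt{\lambda_j}}\le Cr_j^{0.4}e_k=o(e_k).
\]
By~\eqref{sc}, projecting onto $B$ changes each step by at most $\zeta=o(e_k)$. With~\eqref{super}, this gives
\[
\|\Pi(z_k-z^*)\|\le\|\Pi(z_{k+1}-z_k)\|+e_{k+1}=o(e_k).
\]
Since $A$ is injective on $(\ker A)^\perp$, we get $e_k\le C\|A(z_k-z^*)\|\le C(\|E(z_k)\|+e_k^2)$. Therefore
\begin{equation}\label{along}
e_k\le C\|E(z_k)\|=C\lambda_k .
\end{equation}
By~\eqref{AA} and~\eqref{along}, every singular value of $A_k$ is either at most $C\lambda_k$ or at least $1/C$. So~\eqref{normM} improves to $\|M_k\|\le C$.

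\emph{The rate.} Apply Lemma~\ref{lem:step} to the predictor again, now with $\delta=Ce_{k-1}$ and $\lambda_{k-1}\|M_{k-1}\|\le Ce_{k-1}$. From~\eqref{sb} and~\eqref{sc}, we obtain $\|E(\hat z_k)\|\le Ce_{k-1}e_k$. The corrector direction therefore satisfies
\[
\|d\|\le\|M_k\|\bigl(\|E(\hat z_k)\|+\xi_k\bigr)\le Ce_{k-1}e_k,
\]
and so $\|\hat z_k-z^*\|\le Ce_{k-1}e_k+e_{k+1}$. Next, apply~\eqref{sb} and~\eqref{sc} to the corrector with $\delta=Ce_k$, and use~\eqref{along} at $k+1$:
\[
e_{k+1}\le C\|E(z_{k+1})\|\le C\bigl(\xi_k+e_k^2e_{k-1}+e_ke_{k+1}\bigr).
\]
The last term can be absorbed on the left, which leaves
\[
e_{k+1}\le C(\xi_k+e_k^2e_{k-1}).
\]
Since $\|s_k\|\le4e_k$ and $e_k\le e_{k-1}$, the three bounds on $\xi_k$ from Section~\ref{sec:dir} give (b) and the first inequality in (c). With the constant $C$ of that inequality, the numbers $b_k=-\log(\sqrt C\,e_k)$ are eventually positive and satisfy $b_{k+1}\ge2b_k+b_{k-1}$. By induction, $b_k\ge c(1+\sqrt2)^k$ for some $c>0$. \qed

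\medskip
The safeguard can be simplified in two common situations.

First, suppose that the error bound holds at an isolated KKT pair $z^*$, as it does under LICQ and SSOSC. Then $e_k\le\kappa r_k$ near $z^*$. By Proposition~\ref{prop:accept}, a local phase started close to $z^*$ always passes~\eqref{T1}. So, if $z^*$ is a limit point of the starting pairs of the local phases, Theorem~\ref{th:rate} remains true when a phase is abandoned as soon as~\eqref{T1} fails.

Second, suppose that the error bound holds and all KKT pairs near $z^*$ have primal part $x^*$, as at a noncritical multiplier. Then $\|x_k-x^*\|\le\kappa r_k$, so ${\cal L}(z_k)$ and ${\cal U}(z_k)$ are exact. They determine a box $Q$ that serves in the proof of Proposition~\ref{prop:safe}. One convex quadratic program then suffices in~\eqref{safe}.

\section{Optimality of the Rate}\label{sec:lower}

Consider a deterministic method that knows the dimensions and the bounds, and accesses the problem through three kinds of calls:
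\begin{itemize}
\item a \emph{value call} at $x$ returns $f(x)$ and $h(x)$;
\item a \emph{gradient call} at $x$ returns $\nabla f(x)$ and $\nabla h(x)$;
\item a \emph{Hessian call} at $(x,\mu)$ returns $\nabla^2_{xx}L(x,\mu)$.
\end{itemize}
We say that the method is of \emph{class $m$} if each iteration $k=1,2,\dots$ makes one gradient call, later one Hessian call, and at most $m$ value calls at any time, and then outputs a point $x_k$. Arguments and outputs may be arbitrary functions of all earlier answers, and need not satisfy the bounds. The Newton iterations of P-D ALM have this form. So do the final iterations of P-C ALM, with $m=2$.

Fix a method of class $m$ and integers $K\ge1$, $p\ge(m+3)K+2$ and $n=2p$. Put $\rho:=1+\sqrt2$. We construct a hard problem while the method runs, through small changes that preserve all earlier answers. In this section, $C$ depends only on $p$.

\medskip\noindent\emph{The problems.}
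Let ${\cal X}$ be the algebra of bounded holomorphic functions on $\{x\in\mathbb C^n\colon\|\operatorname{Im}x\|<1\}$ that are real on $\R^n$, with the supremum norm $\|\cdot\|_*$. Let ${\cal Y}\supset{\cal X}$ be the Banach space of functions
\[
g(x,\mu)=g_0(x)+\sum_{i=1}^p\mu_ig_i(x),\qquad g_i\in{\cal X},\qquad \|g\|_*:=\sum_{i=0}^p\|g_i\|_* .
\]
For $\psi\in{\cal X}$, we have $\|\psi g\|_*\le\|\psi\|_*\|g\|_*$. By Cauchy's estimates, $\psi$ is $\|\psi\|_*$-Lipschitz on $\R^n$, and the first two derivatives of $g$ are bounded by $C\|g\|_*$ on the unit ball of $\R^{n+p}$.

Write $x=(x',x'')\in\R^p\times\R^p$. We use the box $[-1,1]^n$ and define $f,h$ through
\begin{equation}\label{hard}
L(x,\mu)=\tfrac12\|x'\|^2+\mu^Tx''+\phi(x,\mu),\qquad \phi\in{\cal Y},\quad\|\phi\|_*\text{ small}.
\end{equation}
Then $F(z)=Dz+\nabla\phi(z)$, where $D(x',x'',\mu)=(x',\mu,x'')$. By the contraction principle, $F$ has exactly one zero $\bar z=(\bar x,\bar\mu)$ in the unit ball, and $\|\bar z\|\le C\|\phi\|_*$.

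This is the only KKT pair. Indeed, at any KKT pair, feasibility makes $x''$ small. Hence $\nabla_{x''}L=0$, which makes $\mu$ small, and then $x'={\cal P}_{[-1,1]^p}(-\nabla_{x'}\phi)$ is small too. No bound is active at $\bar x$. LICQ and SSOSC hold there by continuity, since they hold for $\phi=0$.

\medskip\noindent\emph{Epochs and weights.}
We group the iterations into epochs of length $K$. An epoch starts with a small $\eps>0$ and a function $\omega\in{\cal X}$ such that
\[
\omega(\bar x)=1,\qquad\|\omega\|_*\le1/\eps,\qquad \omega=0\ \text{at all points called in earlier epochs}.
\]
The first epoch has $\phi=0$, $\omega=1$ and $\eps=\eps_0$.

A nonzero $g\in{\cal Y}$ has \emph{weight} $w\ge0$ if
\[
\|g\|_*\le C\eps^{-w}|g(\bar z)|
\]
at the current solution $\bar z$. A weight may always be increased, and weights add under multiplication. Each epoch involves a number of operations bounded in terms of $p$. So the constants $C$ are the same in all epochs, and $\eps_0$ can be chosen small in terms of them.

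Call $g$ \emph{admissible} if $g\in\omega^3{\cal Y}$ and, for the calls already answered in the current epoch,
\[
g(x,\cdot)\equiv0\ \text{ at each gradient call},\qquad \nabla_xg(x,\mu)=0\ \text{ at each Hessian call}.
\]

\begin{lemma}\label{lem:move}
Let $g$ be admissible of weight $w-8$, where $w\ge11$. Suppose that the method has announced its next call, or the last output of the epoch. Then $\phi$ can be changed by at most $C\eps$ in norm so that:
\begin{itemize}
\item[(a)] all earlier answers remain valid;
\item[(b)] $\bar z$ moves by at most $2\eps^{w-7}$, and all weights not exceeding $w-8$ are preserved;
\item[(c)] some $y\in\omega^3{\cal X}$ of weight $w-4$ vanishes at all points called so far and at the announced point;
\item[(d)] some affine function $\nu(\mu)$ of weight $w-4$ vanishes at the multipliers of all Hessian calls of the epoch, including an announced one.
\end{itemize}
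\end{lemma}

{\it Proof} Scale $g$ so that $g(\bar z)=1$. For a unit vector $q\in\R^p$, put
\[
\chi(x)=\sin\bigl(q^T(x'+x''-\bar x'-\bar x'')\bigr),\qquad \nu(\mu)=q^T(\mu-\bar\mu).
\]
Choose $q$ so that the argument of the sine vanishes at the called and announced points of the epoch, and $\nu$ vanishes at the corresponding multipliers. This is possible, since there are at most $(m+3)K+1<p$ homogeneous linear conditions. Replace $\phi$ by $\phi-\eps^{w-7}g\chi$. The change has norm at most $C\eps$.

The factor $\omega^3$ preserves the answers of earlier epochs. At the points of the current epoch, $\chi=0$ and $\nabla^2\chi=0$. There we have
\[
g\chi=0,\qquad\nabla_x(g\chi)=g\nabla\chi,\qquad
\nabla^2_{xx}(g\chi)=\nabla_xg\,\nabla\chi^T+\nabla\chi\,\nabla_xg^T .
\]
Admissibility now gives (a).

The new map $F$ takes the value $-\eps^{w-7}(q,q,0)$ at the old solution. Its Jacobian is within $C\|\phi\|_*$ of $D$ on the unit ball. So the solution moves by
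\[
\eps^{w-7}\bigl((q,0,q)+O(\|\phi\|_*)\bigr).
\]
The value at the solution of any function of weight at most $w-8$ thus changes by a factor $1+O(\eps)$. This proves (b), which applies in particular to $\omega$, of weight one. At the new solution, $\chi$ and $\nu$ are at least $\eps^{w-7}/2$, so both have weight $w-7$. Hence (d) holds, and (c) holds with $y=\omega^3\chi$. \qed

\medskip
Between iterations, we say that the construction is in \emph{state} $(a,b)$, where $b\ge4$ and $a\ge\max\{11,b+4\}$, if there exist
\begin{itemize}
\item an admissible function $g$ of weight $a-8$, and
\item a function $\gamma\in{\cal X}$ of weight $b-4$ that vanishes at the points of all Hessian calls of the epoch.
\end{itemize}
Informally, $a$ and $b$ limit how accurately the method knows the solution and the Hessian there. Some states will be \emph{marked}. A marked state satisfies $\frac43b\le a<2b$, and comes with an affine function $\nu(\mu)$ of weight $b-4$ that vanishes at the multipliers of all Hessian calls of the epoch. Each epoch starts in the unmarked state $(11,4)$, with $g=\omega^3$ and $\gamma=1$.

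\begin{lemma}\label{lem:trans}
From a state $(a,b)$, one iteration can be answered so that one of the following transitions occurs:
\[
\begin{array}{lll}
&\text{old state}&\text{new state}\\[2pt]
\mathrm{(A)}&\text{any}&(2a+b,\ a),\ \text{unmarked},\\
\mathrm{(B)}&\text{any}&(\max\{2a,a+2b\},\ a+b),\ \text{marked},\\
\mathrm{(C)}&\text{unmarked},\ a<2b&(a+3b,\ 2b),\ \text{unmarked},\\
\mathrm{(D)}&\text{marked}&(2a+b,\ 2b),\ \text{unmarked}.
\end{array}
\]
\end{lemma}

{\it Proof} Value calls are answered with the current problem. When the gradient call is announced, apply Lemma~\ref{lem:move} to $g$ with $w=a$, and then answer. This gives a function $y_1$ of weight $a-4$.

The product $y_1\gamma$ is admissible: $y_1$ vanishes at all gradient points, and both factors vanish at all Hessian points. Its weight is $a+b-8$. When the Hessian call $(x^H,\mu^H)$ is announced, apply Lemma~\ref{lem:move} to $y_1\gamma$ with $w=a+b$, and then answer. This gives $y_2$ and $\nu_2$, of weight $a+b-4$.

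Since $a\ge b+4$ and $b\ge4$, the functions $\gamma$, $y_1$ and, in a marked state, $\nu$ keep their weights. Rescale so that $\gamma(\bar x)=y_1(\bar x)=1$, and put
\[
s=\gamma(x^H),\qquad t=y_1(x^H),\qquad \delta=1/100 .
\]
We use three auxiliary functions.
\begin{itemize}
\item If $|s-1|\ge\delta$, then $\gamma_1=\gamma(\gamma-s)/(1-s)$ has weight $2b-4$.
\item If $|t-s|\ge\delta$ and $\min\{|s|,|t|\}\le2$, then $\gamma_2=(t\gamma-sy_1)/(t-s)$ has weight $a-4$.
\end{itemize}
Indeed, both equal one at $\bar x$ and are polynomials in $\gamma,y_1$ with coefficients bounded by $1+2/\delta$. Both vanish at all Hessian points of the epoch, including $x^H$. So $y_2\gamma_1$ and $y_2\gamma_2$ are admissible.
\begin{itemize}
\item If $s$ and $t$ are both within $2\delta$ of $1$, or both within $2\delta$ of $\frac12$, let
\[
\Lambda=P(y_1/t,\gamma/s),\qquad P(\alpha,\beta):=\alpha(\alpha-4\beta+2\beta^2).
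\]
\end{itemize}
Since $P(0,\cdot)=0$ and $\nabla P(0,0)=\nabla P(1,1)=0$, the function $\Lambda$ is admissible. Its value at $\bar x$ is near $P(1,1)=-1$ or $P(2,2)=4$, and is bounded away from zero. Hence $\Lambda$ has weight $\max\{2a,a+2b\}-8$.

We now choose the functions $g^+,\gamma^+$ of the new state.
\begin{enumerate}
\item If $|s-1|<\delta$ and $|t-s|<\delta$, take $g^+=\Lambda$, $\gamma^+=y_2$ and the affine function $\nu_2$. This gives (B), because $\frac43(a+b)\le\max\{2a,a+2b\}<2(a+b)$.
\item If $|s-1|<\delta$ and $|t-s|\ge\delta$, take $\gamma^+=\gamma_2$ and $g^+=y_2\gamma_2$. This gives (A).
\item If $|s-1|\ge\delta$ and the state is unmarked, take $\gamma^+=\gamma_1$ and $g^+=y_2\gamma_1$. This gives (C) if $a<2b$. If $a\ge2b$, then $\gamma_1$ also has weight $a-4$, and we get (A).
\item If $|s-1|\ge\delta$ and the state is marked, take $\gamma^+=\gamma_1$ and
\[
g^+=\begin{cases}
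\nu(\mu)\,y_1(y_1-2t)/(1-2t),&\text{if }|t-\frac12|\ge\delta,\\
y_2\gamma_2,&\text{if }|t-\frac12|<\delta\text{ and }|t-s|\ge\delta,\\
\Lambda,&\text{otherwise}.
\end{cases}
\]
The first function vanishes at the gradient points because $y_1$ does. Its $x$-gradient is a multiple of $\nu(\mu)(y_1-t)\nabla y_1$. This vanishes at the earlier Hessian calls, where $\nu=0$, and at the new one, where $y_1=t$. So all three choices are admissible. Each has weight $2a+b-8$, which gives (D).
\end{enumerate}
In every case, the new pair $(a^+,b^+)$ satisfies $b^+\ge4$ and $a^+\ge\max\{11,b^++4\}$. \qed

\begin{lemma}\label{lem:pot}
The state $(a,b)$ at the end of an epoch satisfies $a\le13\rho^K$.
\end{lemma}

{\it Proof} Put
\[
U_1=\rho a+b,\qquad U_2=a+(2\rho-1)b,\qquad \bar U=\tfrac12(U_1+U_2).
\]
Then $U_1-U_2=(\rho-1)(a-2b)$. Define $V=\max\{U_1,U_2\}$ for unmarked states and $V=\bar U$ for marked ones. In both cases, $V\ge U_1$ and $V\ge\bar U$.

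Denote the values after a transition by a superscript $+$. After (A) or (C), we have $a^+\ge2b^+$, so $V^+=U_1^+$. Using $\rho^2=2\rho+1$, we find
\[
\begin{array}{ll}
\mathrm{(A)}&V^+=\rho U_1;\\[2pt]
\mathrm{(B)}&V^+=\rho U_1\ \text{ if }a\ge2b,\qquad V^+=\rho\bar U\ \text{ if }a<2b;\\[2pt]
\mathrm{(C)}&V^+=\rho U_2;\\[2pt]
\mathrm{(D)}&\rho\bar U-U_1^+=\frac{\rho-1}2(2b-a)\ge0,\qquad \rho\bar U-U_2^+=\frac{\rho-1}2(3a-4b)\ge0.
\end{array}
\]
Thus $V^+\le\rho V$ in all cases. Initially, $V=11\rho+4\le13\rho$. The claim follows from $\rho a\le V$. \qed

\begin{theorem}\label{th:lower}
Let $m\ge0$, $K\ge1$, $p\ge(m+3)K+2$ and $n=2p$. For every method of class $m$, there is an instance of~\eqref{P} with real-analytic $f$ and $h$ such that:
\begin{itemize}
\item it has exactly one KKT pair $(x^*,\mu^*)$, at which LICQ and SSOSC hold and no bound is active;
\item for some $\eps_0\in(0,1)$ and $T=13(1+\sqrt2)^K$, the outputs satisfy
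\[
\|x_{iK}-x^*\|\ge\tfrac12\,\eps_0^{\,T^i},\qquad i=1,2,\dots
\]
\end{itemize}
In particular, if $x_k\to x^*$, its R-order is at most $13^{1/K}(1+\sqrt2)$. For fixed $m$ and the largest allowed $K$, this bound is $1+\sqrt2+O(1/n)$.
\end{theorem}

{\it Proof} Put $\eps_i=\eps_0^{T^i}$. Run the $i$th epoch with $\eps=\eps_{i-1}$, answering its iterations by Lemma~\ref{lem:trans}. Let $(a,b)$ be its final state. When $x_{iK}$ is announced, apply Lemma~\ref{lem:move} once more, with $w=a$. Let $\omega_i$ be the resulting function $y$, scaled so that $\omega_i(\bar x)=1$. It vanishes at $x_{iK}$ and at all points called so far. By Lemma~\ref{lem:pot},
\[
\|\omega_i\|_*\le C\eps_{i-1}^{4-a}\le\eps_{i-1}^{-T}=1/\eps_i .
\]
So the next epoch can start with $\omega_i$ and $\eps_i$.

The changes of $\phi$ have total norm at most $C\sum_{i\ge0}\eps_i$. For small $\eps_0$, all the problems therefore stay in the class~\eqref{hard}, and $\phi$ converges in ${\cal Y}$. Convergence in ${\cal Y}$ implies convergence of derivatives, so the limit problem agrees with every answer given. Since the method is deterministic, it produces the same outputs on that problem. Its KKT pair $(x^*,\mu^*)$ is the limit of the points $\bar z$.

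By Lemma~\ref{lem:move}(b), the total movement of $\bar z$ after the $i$th epoch is at most
\[
2(2K+1)\sum_{l\ge i}\eps_l^4\le\eps_i/2 .
\]
Since $\omega_i$ is $\eps_i^{-1}$-Lipschitz, we get $\omega_i(x^*)\ge\frac12$. Together with $\omega_i(x_{iK})=0$, this gives $\|x_{iK}-x^*\|\ge\eps_i/2$. \qed

\medskip
The constraints are essential to this bound. Without them, the Newton--Jarratt composition~\cite{CHMT} applied to $\nabla f=0$ has order $\sqrt6>1+\sqrt2$ per gradient and Hessian. The proof uses them in the last case of Lemma~\ref{lem:trans}, through the fact that a Hessian call reveals the curvature of $h$ for only one multiplier.

\section{Conclusions}\label{sec:concl}

A predictor-corrector step in place of the Newton step of~\cite{CDLL} raises the order from $2$ to $1+\sqrt2$ for data with Lipschitz third derivatives, at the same asymptotic count of derivative evaluations and factorizations. A local error bound at one limit point replaces LICQ, SSOSC, convergence of the sequence and the condition on the safeguarding box. No larger order holds uniformly in the dimension for deterministic methods that alternate gradient and Hessian calls.

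The lower bound does not cover randomized methods, other orderings of the calls, or access to the individual Hessians of the constraints. In the most degenerate case, the finitely many safeguard steps can be expensive. We have not tested the method numerically.

\begin{thebibliography}{99}\small

\bibitem{ABMS} R. Andreani, E.G. Birgin, J.M. Mart\'inez, M.L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. \emph{SIAM J. Optim.} 18:1286--1309, 2008.

\bibitem{ASS} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178:327--360, 2019.

\bibitem{BM} E.G. Birgin, J.M. Mart\'inez. Improving ultimate convergence of an augmented Lagrangian method. \emph{Optim. Methods Softw.} 23:177--195, 2008.

\bibitem{Castro} R.A. Castro Mar\'in. Proof of the Cordero--Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.

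\bibitem{CHMT} A. Cordero, J.L. Hueso, E. Mart\'inez, J.R. Torregrosa. A modified Newton--Jarratt's composition. \emph{Numer. Algorithms} 55:87--99, 2010.

\bibitem{CDLL} A. Cristofari, G. Di Pillo, G. Liuzzi, S. Lucidi. An augmented Lagrangian method exploiting an active-set strategy and second-order information. arXiv:2104.15018, 2021.

\bibitem{FFH} F. Facchinei, A. Fischer, M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. \emph{Math. Program.} 146:1--36, 2014.

\bibitem{FFK} F. Facchinei, A. Fischer, C. Kanzow. On the accurate identification of active constraints. \emph{SIAM J. Optim.} 9:14--32, 1998.

\bibitem{Fan} J. Fan. The modified Levenberg--Marquardt method for nonlinear equations with cubic convergence. \emph{Math. Comp.} 81:447--466, 2012.

\bibitem{FY} J. Fan, Y. Yuan. On the quadratic convergence of the Levenberg--Marquardt method without nonsingularity assumption. \emph{Computing} 74:23--39, 2005.

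\bibitem{FS} D. Fern\'andez, M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. \emph{Math. Program.} 125:47--73, 2010.

\bibitem{FHIS} A. Fischer, M. Herrich, A.F. Izmailov, M.V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. \emph{Comput. Optim. Appl.} 63:425--459, 2016.

\bibitem{IS} A.F. Izmailov, M.V. Solodov. Stabilized SQP revisited. \emph{Math. Program.} 133:93--120, 2012.

\bibitem{ISbook} A.F. Izmailov, M.V. Solodov. \emph{Newton-Type Methods for Optimization and Variational Problems}. Springer, 2014.

\bibitem{ISU} A.F. Izmailov, M.V. Solodov, E.I. Uskov. Combining stabilized SQP with the augmented Lagrangian algorithm. \emph{Comput. Optim. Appl.} 62:405--429, 2015.

\bibitem{King} R.F. King. Tangent methods for nonlinear equations. \emph{Numer. Math.} 18:298--304, 1972.

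\bibitem{NY} A.S. Nemirovsky, D.B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NW} J. Nocedal, S.J. Wright. \emph{Numerical Optimization}, 2nd ed. Springer, 2006.

\bibitem{RV} T. Roubal, J. Valdman. On Josephy--Halley method for generalized equations. arXiv:2504.17649, 2025.

\bibitem{Werner} W. Werner. \"Uber ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. \emph{Numer. Math.} 32:333--342, 1979.

\bibitem{Woz} H. Wo\'zniakowski. Maximal stationary iterative methods for the solution of operator equations. \emph{SIAM J. Numer. Anal.} 11:934--949, 1974.

\bibitem{Wright} S.J. Wright. An algorithm for degenerate nonlinear programming with rapid local convergence. \emph{SIAM J. Optim.} 15:673--696, 2005.

\end{thebibliography}

\end{document}
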